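# The Price of the Triangle Inequality in Neural Spacetimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural SpaceTime (NST) represents a weighted Directed Acyclic Graph (DAG) using a learned partial order and a learned quasi-metric. The quasi-metric obeys the triangle inequality only up to a factor $C$. The known isometric embedding of a $k$-node DAG uses $k$ spatial dimensions and has $C=2^{\Theta(k)}$. We determine how much dimension a given relaxation saves. For every fixed $C>1$, the number of spatial dimensions that is necessary and sufficient to embed all $k$-node weighted DAGs isometrically is
$$\exp\Big(\Theta\big((\log k)^{1/\log_2(2C)}\big)\Big).$$
Thus an arbitrarily small relaxation gives exact embeddings in $k^{o(1)}$ dimensions, where normed spaces need $\Omega(k)$. No bounded relaxation gives polylogarithmic dimension, and for $C=1$ a five-node DAG has no isometric embedding in any dimension. If distortion $\Delta$ is allowed, the formula holds with $(\log k)/\Delta$ in place of $\log k$, uniformly in all parameters, up to a factor $(\log k)^3$. The lower bound applies even when only the edge weights of a bounded-degree DAG must be fitted.

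## 1 Introduction

Graph representation learning seeks continuous spaces whose distances reproduce those of a given graph. Normed spaces are expensive for this purpose: some $k$-point metrics need $\Omega(k)$ dimensions at any fixed distortion below $2$, even if the norm is chosen to fit the data (Matoušek, 1996). Neural snowflakes (Borde & Kratsios, 2024) and neural spacetimes (Borde et al., 2025) let a network learn the distance function. In exchange, the learned distance $\mathcal D$ satisfies only
$$\mathcal D(x,z)\le C\big(\mathcal D(x,y)+\mathcal D(y,z)\big).\tag{1}$$

**The Relaxation Problem.** The constant $C$ measures how far the learned space is from a metric space. It governs, for example, what can be inferred about a new point from its distance to a neighbour. The universal embedding theorem of Borde et al. (2025) does not control it. Its isometric embedding uses $\mathcal D(x,y)=\|x-y\|_2^p$ on $\mathbb R^k$ with $p=\Theta(k)$, so that $C=2^{\Theta(k)}$. It is therefore unclear whether the relaxation is needed, and whether a mild one has any benefit.

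**Problem Formulation.** We ask: *how many spatial dimensions does an NST need to represent every $k$-node weighted DAG, if (1) must hold with a prescribed constant?*

**Our contributions** are: **(1)** Theorem 1 gives an embedding guarantee for every prescribed constant and distortion, within the original architecture. The only exception is the case in which both equal $1$, and Proposition 1 shows that this case is impossible. **(2)** Theorem 2 gives a matching lower bound, which holds already for the one-hop objective on which NSTs are trained. **(3)** As a consequence, exact embeddings in $k^{o(1)}$ dimensions exist if and only if $(C-1)\log\log k\to\infty$.

| Geometry | $C$ | Distortion | Worst-case spatial dimension |
|---|---|---|---|
| Best norm (Matoušek, 1996) | $1$ | $1$ | $\Theta(k)$ |
| NST (Borde et al., 2025) | $2^{\Theta(k)}$ | $1$ | $\le k$ |
| NST (Borde et al., 2025) | $8$ | $O(\log^5k)$ | $O(\log k)$ |
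| NST (this paper) | $1+\varepsilon$ | $1$ | $\exp\big((\log k)^{1-\Theta(\varepsilon)}\big)$ |
| NST (this paper) | $2$ | $1$ | $\exp\big(\Theta(\sqrt{\log k})\big)$ |
| NST (this paper) | $8$ | $\Theta\big(\log k/(\log\log k)^4\big)$ | $\log^4k$ |

## 2 Preliminaries: Posets, Quasi-Metrics, and Spacetime Embeddings

Logarithms are natural unless a base is shown. Absolute values, minima, positive parts and inequalities of vectors are taken coordinatewise.

### 2.1 Causal Structure

A *causal metric space* $(P,d,\preccurlyeq)$ is a set with a metric and a partial order. Its *width* $W$ is the size of its largest anti-chain. A connected weighted DAG defines such a space through reachability and undirected shortest paths. We identify the points of $P$ with distinct feature vectors in $\mathbb R^N$. We write $\operatorname{diam}$ and $\operatorname{sep}$ for the largest and smallest nonzero distances.

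### 2.2 Spatial Structure

**Neural Quasi-Metrics.** For $s,l>0$, let $\sigma_{s,l}(x)$ equal $\operatorname{sgn}(x)|x|^s$ when $|x|<1$ and $\operatorname{sgn}(x)|x|^l$ otherwise. It acts coordinatewise on vectors. A *neural quasi-metric* on $\mathbb R^D$ (Borde et al., 2025) is a function
$$\mathcal D(x,y)=F\big(|\sigma_{s_0,l_0}(x)-\sigma_{s_0,l_0}(y)|\big),\qquad F=\mathsf W_J\circ\sigma_{s_J,l_J}\circ\cdots\circ\mathsf W_1\circ\sigma_{s_1,l_1}.\tag{2}$$
For $j<J$, the $D\times D$ matrix $\mathsf W_j$ is a positive multiple of the identity plus a nonnegative matrix. The last matrix $\mathsf W_J$ is a row of positive numbers. All square matrices that we construct are invertible.

We call $F:[0,\infty)^D\to[0,\infty)$ the *profile* of $\mathcal D$. It vanishes at $0$ and is strictly increasing in each coordinate.

**Definition 1 (Triangle Constant).** The *triangle constant* of $\mathcal D$ is the least $C$ such that (1) holds for all $x,y,z\in\mathbb R^D$.

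### 2.3 Spacetime Embeddings

An NST consists of an MLP encoder $\mathcal E:\mathbb R^N\to\mathbb R^{D+T}$, a neural quasi-metric on the first $D$ coordinates, and a neural partial order $\lesssim^{\mathcal T}$ on the last $T$. About the latter we need only one fact. A single layer with identity weights, unit exponent and zero bias gives the coordinatewise order on $(0,\infty)^T$.

**Definition 2 (Embedding Dimension).** An NST *embeds* $(P,d,\preccurlyeq)$ *with distortion* $\Delta$ if, for all $x,y\in P$,
$$x\preccurlyeq y\iff\mathcal E(x)\lesssim^{\mathcal T}\mathcal E(y),\qquad d(x,y)\le\mathcal D(\mathcal E(x),\mathcal E(y))\le\Delta\,d(x,y).$$
Let $D(k,C,\Delta)$ be the least $D$ such that every $k$-point causal metric space has such an embedding with at most $D$ spatial dimensions and triangle constant at most $C$.

## 3 Neural Spacetimes with a Prescribed Triangle Constant

### 3.1 Embedding Guarantees

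**Theorem 1 (Universal Embeddings with a Prescribed Constant).** *There is an absolute constant $c_1$ with the following property. Let $k\ge4$ and $C,\Delta\ge1$, with $(C,\Delta)\ne(1,1)$. Every $k$-point causal metric space of width $W$ embeds with distortion $\Delta$ into an NST with triangle constant at most $C$, with $W$ time dimensions, and with*
$$D\le c_1(\log k)^3\exp\Big(c_1\Big(\frac{\log k}{\Delta}\Big)^{1/\log_2(2C)}\Big)$$
*spatial dimensions.* See Appendix B.4 for the proof.

The bound does not depend on the aspect ratio of the metric. For $\Delta=1$, all distances and causal relations are preserved exactly. The excluded case shows that some relaxation is necessary.

**Proposition 1 (When a Metric Is Not Enough).** *Consider the poset with a least element, a greatest element, and three incomparable elements between them. Give it the graph metric of its Hasse diagram $K_{2,3}$. No NST with triangle constant $1$ embeds it with distortion $1$.* See Appendix B.1 for the proof.

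NSTs are trained on edge weights alone, so one might hope that fewer dimensions suffice for that task. In the worst case they do not.

**Theorem 2 (Matching Lower Bound).** *There is an absolute constant $c_2>0$ such that, for every large $k$, some connected $k$-node weighted DAG of maximum degree at most $101$ has the following property. Let $C,\Delta\ge1$. Suppose that an NST satisfies $d\le\mathcal D\le\Delta d$ on the edges of the DAG, and satisfies (1) on the smallest axis-parallel box containing the embedded nodes. Then*
$$D\ge c_2\exp\Big(c_2\Big(\frac{\log k}{\Delta}\Big)^{1/\log_2(2C)}\Big).$$
See Appendix B.1 for the proof.

The only property of the profile used in this proof is monotonicity. Wider layers or other monotone activations therefore cannot help.

**Corollary 1 (The Trade-Off).** *As $k\to\infty$:*

*(i) For fixed $C>1$, $\log D(k,C,1)=\Theta\big((\log k)^{1/\log_2(2C)}\big)$.*

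*(ii) For $C_k>1$, we have $D(k,C_k,1)=k^{o(1)}$ if and only if $(C_k-1)\log\log k\to\infty$.*

*(iii) For fixed $C\ge1$ and $A\ge4$, the optimal worst-case distortion in $(\log k)^A$ spatial dimensions is $\Theta_{A,C}\big(\log k/(\log\log k)^{\log_2(2C)}\big)$.*

### 3.2 Cover-Free Coordinates

Both theorems come from a covering problem. Let $f:P\to\mathbb R^n$. For a pair $e=\{x,y\}$ of distinct points, write $u(e)=|f(x)-f(y)|$. For a finite multiset $H$ of pairs and $\beta\ge1$, put
$$U_H=\sum_{e\in H}u(e),\qquad\|H\|_\beta=\Big(\sum_{e\in H}d(e)^{1/\beta}\Big)^{\beta}.$$
Iterating (1) shows that $m$ steps of unit length span a distance of order at most $m^\beta$, where $\beta=\log_2(2C)$. Since profiles are monotone, a distant pair must not be dominated by a sum of a few close pairs. This applies *wherever those pairs lie*, and they need not form a path.

**Definition 3 (Cover-Free Map).** The map $f$ is *$(\beta,\Delta)$-cover-free* if $u(e)\le U_H$ implies $d(e)\le\Delta\|H\|_\beta$, for all $e$ and $H$.

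In an expander, two suitable walks of length $O(\log n)$ cover some distant pair, and this gives Theorem 2. Theorem 1 follows from the next two propositions, in which $k\ge4$.

**Proposition 2 (Few Cover-Free Coordinates Suffice).** *Let $\beta>1$, $\Delta\ge1$ and $\eta=\min\{\beta-1,1\}/k^5$. Every $k$-point metric space has a $(\beta,(1+\eta)\Delta)$-cover-free map into $\mathbb R^n$ with*
$$n\le c(\log k)^3\exp\big(c((\log k)/\Delta)^{1/\beta}\big),$$
*where $c$ is absolute.* See Appendix B.2 for the proof.

**Proposition 3 (From Coordinates to a Network).** *Let $\beta>1$, $\Delta\ge1$ and $0<\eta\le1$. Suppose that a $k$-point metric space has a $(\beta,(1+\eta)\Delta)$-cover-free map into $\mathbb R^n$. Then it embeds with distortion $\Delta$ into a neural quasi-metric on $\mathbb R^{n+\lceil14\log k\rceil+4}$ with triangle constant at most $2^{\beta-1}(1+5k^2\eta)$.* See Appendix B.3 for the proof.

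**Where the exponent comes from.** Take $\Delta=1$. We seek a random cut that separates a pair at distance $R$ but no pair of a given $H$ with $\|H\|_\beta<R$. Protecting the $m$ longest pairs of $H$ costs a factor $e^{-O(m)}$ in probability. The others have total length at most $R/m^{\beta-1}$, and protecting them costs $e^{-O(\log k/m^{\beta-1})}$. The two costs balance at $m=(\log k)^{1/\beta}$. The main work is to achieve both with one distribution that does not depend on $H$ (Lemma 2).

## 4 Conclusion

The triangle constant of a neural quasi-metric determines the exponent in its worst-case embedding dimension. Any fixed relaxation reduces that dimension to $k^{o(1)}$ with no distortion, and no fixed relaxation reduces it to $(\log k)^{O(1)}$.

**Limitations.** Our results concern expressivity, and we make no claim about training. The networks in Theorem 1 are very deep and their weights span many orders of magnitude. Unlike Borde et al. (2025), we obtain no polynomial bound on the number of parameters, and we do not exploit a small doubling constant. Our upper and lower bounds differ by a constant in the exponent and by a factor $(\log k)^3$.

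## Appendix A. Additional Background

### A.1 Results Used in the Proofs

Balls $B(x,t)$ are closed. For a partition $\mathcal Q$, we write $\mathcal Q(x)$ for the part containing $x$.

**Fact 1** (Mendel & Naor, 2007, Lemma 3.1). For every finite metric space and every $r>0$, there is a random partition $\mathcal Q$ into sets of diameter at most $r$ such that, for all $x$ and $0<t\le r/8$,
$$\Pr[B(x,t)\subseteq\mathcal Q(x)]\ge\big(|B(x,r/8)|/|B(x,r)|\big)^{16t/r}.$$

**Fact 2** (Matoušek, 1996; 2002, Section 15.7). For each integer $q\ge1$, every $k$-point metric space embeds with distortion $2q-1$ into $\ell_\infty^n$ with $n=O(qk^{1/q}\log k)$. The case $q=1$ is Fréchet's embedding.

**Fact 3** (Friedman, 2008; Ajtai et al., 1987; see Hoory et al., 2006, Theorem 3.6). For every large $k$, there is a $100$-regular graph on $k$ vertices whose nontrivial adjacency eigenvalues have modulus at most $25$. In such a graph, a $t$-step random walk from a uniform vertex stays inside a given set of at most $k/2$ vertices with probability at most $(3/4)^t$.

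**Fact 4** (Dilworth, 1950). A finite partial order of width $W$ is the intersection of $W$ linear orders.

### A.2 Related Work on Dimension and Distortion

For normed targets and fixed $\Delta$, the worst-case dimension is $k^{\Theta(1/\Delta)}$ (Johnson et al., 1987; Matoušek, 1996). Naor (2017) proved the lower bound for expanders, and Altschuler & Tikhomirov (2025) settled the range $\Delta=\Omega(\log k)$. At $C=1$ our formula gives the same rate, although profiles need not be homogeneous.

Other departures from normed spaces still require linear dimension. This holds for increasing functions of Euclidean distance (Bilu & Linial, 2005), and hence for neural snowflakes. It also holds for pseudo-Euclidean spaces at small relative error (Muravya et al., 2026). Monotone functions of coordinate differences were studied as models of dissimilarity by Tversky & Krantz (1970). We know of no earlier bound on their dimension in terms of $C$.

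Our proofs borrow several ideas.

- Comparing coordinates with their medians on an expander follows Matoušek (1997).
- The partitions are those of Calinescu et al. (2001), and the telescoping estimate is due to Fakcharoenphol et al. (2004). Refining a random partition near a given set is in the spirit of Lee & Naor (2005).
- The sampling in Lemma 3 is Maurey's empirical method. Contracting short distances to separate scales is standard (Bartal, 1996).
- The envelope in Proposition 3 is of Aoki–Rolewicz type. Monotone threshold constructions appear in Mikulincer & Reichman (2022), and spare neurons are used as registers by Kidger & Lyons (2020).

## Appendix B. Proofs

### B.1 Impossibility Results

In this subsection, $f$ is the spatial part of the encoder followed by $\sigma_{s_0,l_0}$. The learned length of a pair $e$ is then $F(u(e))$. Note that $\sigma_{s_0,l_0}$ is an increasing bijection of $\mathbb R$.

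**Proof of Proposition 1.** Apply (1) with $C=1$ to the points whose transformed coordinates are $0$, $u$ and $u+v$. This gives $F(u+v)\le F(u)+F(v)$.

Let $x_1,x_2,x_3$ be the middle elements and let $a$ be either of the other two. In an isometric embedding, for $i\ne j$,
$$F(u(x_i,x_j))=F(u(x_i,a))+F(u(a,x_j))\ge F\big(u(x_i,a)+u(a,x_j)\big).$$
We always have $u(x_i,x_j)\le u(x_i,a)+u(a,x_j)$, so strict monotonicity forces equality. Thus each coordinate of $f(a)$ lies between those of $f(x_i)$ and $f(x_j)$, for all $i\neq j$. Hence $f(a)$ is the coordinatewise median of $f(x_1),f(x_2),f(x_3)$. The least and greatest elements then have the same spatial image, a contradiction. ∎

**Proof of Theorem 2.** Put $\beta=\log_2(2C)$.

**Step 1 - The DAG.** Take the expander of Fact 3 and let $\ell=\lfloor\log_{100}(k/2)\rfloor\ge2$. Each ball of radius $\ell-1$ has at most $100^\ell\le k/2$ vertices. The graph joining vertices at distance at least $\ell$ therefore has minimum degree at least $k/2$. By Dirac's theorem it has a Hamilton cycle, and hence a matching with $\lfloor k/2\rfloor$ edges.

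Add this matching to the expander. Give the expander edges weight $1$ and the matching edges weight $\ell$, and orient all edges acyclically. Every edge is a shortest path between its ends.

**Step 2 - Sums of Difference Vectors.** Let the bounding box of $f(P)$ have lowest corner $o$ and side-length vector $\Lambda$. For $0\le u,v\le\Lambda$, apply (1) to the points with transformed coordinates $o$, $o+u$ and $o+\min(u+v,\Lambda)$. By monotonicity, $F(\min(u+v,\Lambda))\le C(F(u)+F(v))$.

So the monotone function $\bar F(u)=F(\min(u,\Lambda))$ satisfies $\bar F(u+v)\le C(\bar F(u)+\bar F(v))$ on the whole orthant. Summing along a balanced binary tree, any multiset $H$ of $m$ expander edges satisfies
$$\bar F(U_H)\le(2C)^{\lceil\log_2m\rceil}\Delta\le(2m)^\beta\Delta.\tag{3}$$

**Step 3 - Two Walks Cover a Long Edge.** Let $\mu_i$ be a median of $f_i$ and put $t=\lceil\log_{4/3}(8D)\rceil$. Call a $t$-step walk in the expander *good* if it is contained in none of the $2D$ sets $\{f_i>\mu_i\}$ and $\{f_i<\mu_i\}$.

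By Fact 3, a random walk is good with probability at least $3/4$. Hence at most $k/4$ vertices start no good walk, and both ends of some matching edge $\{a,b\}$ start good walks.

Along a good walk from $a$, the total variation of $f_i$ is at least $|f_i(a)-\mu_i|$, for every $i$. The same holds for $b$. The multiset $H$ of the $2t$ edges of the two walks thus satisfies $u(a,b)\le U_H$. By (3),
$$\ell\le F(u(a,b))\le(4t)^\beta\Delta.$$
Therefore $\log_{4/3}(8D)+1\ge\frac14(\ell/\Delta)^{1/\beta}$. Since $\ell=\Omega(\log k)$ and $\beta\ge1$, the theorem follows. ∎

### B.2 Construction of Cover-Free Coordinates

Fix $\beta>1$ and write $\alpha=1/\beta$, $\gamma=\beta-1$ and $\|H\|=\|H\|_\beta$. Note that $\alpha\gamma=1-\alpha$. For $\varphi:P\to\mathbb R$ and $e=\{x,y\}$, write $\nabla\varphi(e)=|\varphi(x)-\varphi(y)|$.

**Lemma 1 (Short Pairs Are Expensive).** *If the pairs of $H$ have lengths $d_1\ge d_2\ge\cdots$, then for every integer $m\ge1$,*
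$$\|H\|\ge\sum_{i\le m}d_i+m^\gamma\sum_{i>m}d_i.$$

*Proof.* Let $A=\sum_{i\le m}d_i^\alpha$ and $B=\sum_{i>m}d_i^\alpha$. Then $\|H\|=(A+B)^\beta\ge A^\beta+A^\gamma B$, and $A^\beta\ge\sum_{i\le m}d_i$. If $B>0$, then $A^\gamma\ge m^\gamma d_m^{1-\alpha}$ and $B\ge d_m^{\alpha-1}\sum_{i>m}d_i$. ∎

We first work at a single scale. Fix a pseudo-metric $\rho$ on $P$, an integer $h\ge1$ and a number $E\ge1$. Put
$$M=2^{12}h\log k,\qquad\tau=\frac{2^{-13}}{\log k},\qquad p=4^{-2049E}.$$

A *request* is a triple $(a,b,H_1)$, where $a,b\in P$ and $H_1$ is a list of at most $h$ pairs, subject to one condition. There must be a function $\psi$, $1$-Lipschitz for $\rho$, with
$$\psi(a)=0,\qquad\psi(b)\ge1,\qquad\nabla\psi=0\text{ on }H_1.$$
The *load* of the request is $1+\sum_{e\in H_1}\min\{1,\rho(e)\log k\}$.

**Lemma 2 (A Random Separator).** *There is a random function $\varphi:P\to[0,1]$, $M$-Lipschitz for $\rho$, with the following property. Take any request of load at most $E$ and any weights $\mu_e\ge0$ with $\sum_e\mu_e\rho(e)\le\tau$. With probability at least $p$,*
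$$\varphi(a)=1,\qquad\varphi(b)=0,\qquad\nabla\varphi=0\text{ on }H_1,\qquad\sum_e\mu_e\nabla\varphi(e)\le\tfrac14.\tag{4}$$

*Proof.* Identify points at $\rho$-distance zero.

**Step 1 - A Random Hierarchy.** For $i\ge0$, take independent partitions $\mathcal Q_i$ from Fact 1 with $r=2^{-i}$. Let $\mathcal P_j$ be the common refinement of $\mathcal Q_0,\dots,\mathcal Q_j$.

Fix $x$ and $t>0$, and let $p_i=\Pr[B(x,t)\not\subseteq\mathcal Q_i(x)]$. If $2^{-i}\ge8t$, then
$$p_i\le16t\,2^i\log\frac{|B(x,2^{-i})|}{|B(x,2^{-i-3})|}.$$
These logarithms sum to at most $3\log k$. The remaining indices have $\sum2^{-i}\le16t$. Hence
$$\sum_{j\ge0}2^{1-j}\Pr[B(x,t)\not\subseteq\mathcal P_j(x)]\le\sum_{i\ge0}2^{2-i}p_i\le256\,t\log k.\tag{5}$$

**Step 2 - The Function.** A *node* is a level $j$ together with a part of $\mathcal P_j$. The nodes form a forest. Label them independently with *split*, $0$ or $1$, with probabilities $\frac14,\frac38,\frac38$.

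A node is *reached* if all its proper ancestors are labelled *split*. A *cell* is a reached node labelled $0$ or $1$. Almost surely the cells partition $P$. If $x$ lies in the cell $A$, set
$$\varphi(x)=\operatorname{label}(A)\cdot\min\{1,M\rho(x,P\setminus A)\},$$
where the distance to the empty set is infinite. This function is $M$-Lipschitz within each cell. If $x$ and $y$ lie in different cells, both values lie in $[0,M\rho(x,y)]$. So $\varphi$ is $M$-Lipschitz. Denote the law of this construction by $\mathbb P$.

**Step 3 - Steering.** Fix a request, its function $\psi$, and the weights $\mu$. For the analysis we define a second law $\mathbb Q$. Draw the partitions as before, and draw an independent uniform $\theta\in(0,1)$.

Call a node *marked* if it contains $a$, or contains $b$, or contains exactly one end of some pair of $H_1$. This depends only on the partitions. Unmarked nodes receive independent labels as before. A marked node receives the label $1$ if $\psi<\theta$ throughout it, the label $0$ if $\psi\ge\theta$ throughout it, and *split* otherwise.

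Condition on the partitions, and let $q_j$ be the $\mathbb Q$-probability that the level-$j$ node containing $x$ is reached. If that node is unmarked, then $q_{j+1}=q_j/4$. If it is marked, then $q_{j+1}\le2^{-j}$, because $\psi$ varies by at most $2^{-j}$ on it. By induction, $q_j\le2^{1-j}$. In particular, the cells again partition $P$ almost surely. By (5),
$$\mathbb E_{\mathbb Q}\#\{\text{reached nodes containing }x\text{ but not all of }B(x,t)\}\le256\,t\log k.\tag{6}$$
Also, the expected number of all reached nodes containing $x$ is at most $4$.

Under $\mathbb Q$, the cell of $a$ has label $1$ and the cell of $b$ has label $0$. The ends of a pair in $H_1$ lie in cells with equal labels. Indeed, if the cells differ then both are marked, and $\psi$ takes the same value at the two ends.

**Step 4 - Three Bad Events.** Each of the following has $\mathbb Q$-probability at most $\frac14$.

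(a) *For some $x$ among $a$ and the ends of the pairs in $H_1$, the ball $B(x,1/M)$ leaves the cell of $x$.* By (6), the probability is at most $(2h+1)\,256(\log k)/M\le\frac14$.

(b) *We have $\sum_e\mu_e\nabla\varphi(e)>\frac14$.* For $e=\{x,y\}$, put $t=\max\{\rho(e),1/M\}$. If $B(x,2t)$ lies in the cell of $x$, then $\nabla\varphi(e)=0$. In any case $\nabla\varphi(e)\le\min\{1,M\rho(e)\}=\rho(e)/t$. So (6) gives $\mathbb E_{\mathbb Q}\nabla\varphi(e)\le512\rho(e)\log k$. The weighted sum has expectation at most $\frac1{16}$, and Markov's inequality applies.

(c) *The number $Z$ of reached marked nodes exceeds $2048E$.* The points $a,b$ contribute at most $8$ to $\mathbb E_{\mathbb Q}Z$. Each $e\in H_1$ contributes at most $2\min\{4,256\rho(e)\log k\}$. Thus $\mathbb E_{\mathbb Q}Z\le512E$, and Markov's inequality applies.

With $\mathbb Q$-probability at least $\frac14$, none of these events occurs. In that case (4) holds and $Z\le2048E$.

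**Step 5 - Change of Measure.** Condition on the partitions and on $\theta$. The finite labelled forest of reached nodes determines $\varphi$ and $Z$. Consider such a forest with positive $\mathbb Q$-probability. Its $\mathbb P$-probability is its $\mathbb Q$-probability multiplied by the $\mathbb P$-probabilities of the labels of its $Z$ marked nodes. Each of these factors is at least $\frac14$. Summing over forests and averaging, (4) has $\mathbb P$-probability at least $\frac14\cdot4^{-2048E}\ge p$. ∎

There are too many multisets of very short pairs for a direct union bound. The Lipschitz condition lets us sample from them.

**Lemma 3 (One Scale).** *Let $n_0=\lceil(12h^2p^{-1}\log k)^2\rceil$. There are $M$-Lipschitz functions $\varphi_1,\dots,\varphi_{n_0}:P\to[0,1]$ with the following property. For every request $(a,b,H_1)$ of load at most $E$ and every multiset $H_2$ with $\sum_{e\in H_2}\rho(e)\le\tau$, some $i$ satisfies*
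$$\nabla\varphi_i(a,b)-\sum_{e\in H_1}\nabla\varphi_i(e)-\sum_{e\in H_2}\nabla\varphi_i(e)\ge\tfrac12.$$

*Proof.* Let $r=\lceil3h^2\log n_0\rceil$. A list of at most $r$ pairs of positive $\rho$-length defines a *sparse* weighting, in which each occurrence of $e$ adds $\tau/(r\rho(e))$ to $\mu_e$. The number of combinations of a request and a sparse weighting is at most
$$k^{2+2h+2r}\le\exp(12h^2\log n_0\log k)<e^{pn_0},$$
where we used $\log n_0<\sqrt{n_0}$. Draw $n_0$ independent functions from Lemma 2. By a union bound, we can fix an outcome in which every such combination of load at most $E$ satisfies (4) for some $\varphi_i$.

Now let $H_2$ be given. Make $r$ independent draws. Each draw selects a member $e$ of $H_2$ with probability $\rho(e)/\tau$, and selects nothing with the remaining probability. This produces a random sparse weighting $\mu$.

For each $i$, the sum $\sum_e\mu_e\nabla\varphi_i(e)$ is an average of $r$ independent variables in $[0,\tau M]=[0,h/2]$. Its mean is $\sum_{H_2}\nabla\varphi_i(e)$. By Hoeffding's inequality, it falls more than $\frac14$ below its mean with probability at most $e^{-r/(2h^2)}<1/n_0$. Hence some sparse $\mu$ satisfies
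$$\sum_{e\in H_2}\nabla\varphi_i(e)\le\sum_e\mu_e\nabla\varphi_i(e)+\tfrac14\quad\text{for all }i.$$
Choose the index $i$ for which (4) holds for the given request and this $\mu$. ∎

**Proof of Proposition 2.** Put $\xi=(\log k)/\Delta$.

**Case I: $\xi<2\xi^\alpha$.** Apply Fact 2 with $q=\min\{\lfloor(\Delta+1)/2\rfloor,\lceil\log k\rceil\}$, and rescale so that $d(e)/\Delta\le\|u(e)\|_\infty\le d(e)$. If $u(e)\le U_H$, then $d(e)/\Delta\le\sum_{e'\in H}d(e')\le\|H\|$, so the map is cover-free. Since $\lfloor(\Delta+1)/2\rfloor\ge\Delta/3$, we have $k^{1/q}\le e^{1+3\xi}$. Thus $n=O(\log^2k)\,e^{6\xi^\alpha}$.

**Case II: $\xi\ge2\xi^\alpha$.**

**Step 1 - Parameters.** Here $\xi>2$. Set
$$m=\lceil\xi^\alpha\rceil,\qquad h=\lceil(2^{15}\xi)^{1/\gamma}\rceil\ge m,\qquad E=10m,\qquad\nu=\lceil\log_2(8k/\eta)\rceil.$$
We have $m^\gamma\ge\xi^{1-\alpha}\ge2$, so $1/\gamma\le\log_2m\le k$. It follows that $\eta\ge k^{-6}$ and $\nu=O(\log k)$. Since $\xi\le m^{1+\gamma}$, we also have
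$$\log h\le1+16(1+1/\gamma)\log m=O(m).$$
Therefore $\nu n_0\le(\log k)^3e^{O(m)}$, which is the required dimension.

**Step 2 - Coordinates.** Consider the finitely many integers $j$ with $\eta\operatorname{sep}/8\le2^j\le\operatorname{diam}$. At scale $j$, give a pair $e$ the length $d(e)/2^j$ if $d(e)>2^j/k$, and length $0$ otherwise. Let $\rho_j$ be the resulting shortest-path pseudo-metric, so that $\rho_j\le d/2^j$.

Let $\varphi_{j,1},\dots,\varphi_{j,n_0}$ be the functions given by Lemma 3 for $\rho_j$. With $\omega=2\operatorname{diam}/\operatorname{sep}+4$, define
$$f_{r,i}=\sum_{j\equiv r\ (\mathrm{mod}\ \nu)}\omega^j\varphi_{j,i},\qquad0\le r<\nu,\quad1\le i\le n_0.$$
Suppose that $R=d(a,b)>(1+\eta)\Delta\|H\|$. We must find a coordinate in which $u(a,b)$ exceeds $U_H$.

**Step 3 - Choosing the Scale.** List the lengths in $H$ as $d_1\ge d_2\ge\cdots$, and put $S_t=\sum_{i>t}d_i$. Let $H_1$ consist of the first $h$ pairs, or all of them if there are fewer. Let $H_2$ consist of the rest. Put
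$$\Gamma=R-\sum_{i\le h}d_i.$$
Then $R\ge\Gamma\ge R-\|H\|\ge\eta R/2$. Applying Lemma 1 at $m$ and at $h$ gives
$$\Gamma\ge(\Delta m^\gamma-1)S_m\ge\tfrac12\Delta m^\gamma S_m,\qquad\Gamma\ge\Delta h^\gamma S_h.\tag{7}$$
Choose $j$ with $2^{j+1}\le\Gamma<2^{j+2}$. This is one of the scales in Step 2.

Reset the scale-$j$ lengths of the pairs in $H_1$ to zero, and let $\psi$ be the resulting shortest-path distance from $a$. Then $\psi$ is $1$-Lipschitz for $\rho_j$, and $\nabla\psi=0$ on $H_1$. A simple path from $a$ to $b$ has $d$-length at least $R$. Its pairs in $H_1$ account for at most $R-\Gamma$ of this length, and its pairs with $d(e)\le2^j/k$ account for at most $2^j$. So $\psi(b)\ge\Gamma/2^j-1\ge1$, and $(a,b,H_1)$ is a request.

By (7), its load is at most
$$1+m+2^{-j}S_m\log k\le1+m+8\xi/m^\gamma\le10m.$$
Also $\sum_{H_2}\rho_j(e)\le2^{-j}S_h\le4/(\Delta h^\gamma)\le\tau$. Lemma 3 therefore provides $i$ with
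$$\nabla\varphi_{j,i}(a,b)-\sum_{e\in H}\nabla\varphi_{j,i}(e)\ge\tfrac12.$$

**Step 4 - The Other Scales.** Consider $f_{r,i}$ with $r\equiv j\pmod\nu$. For $j'\ge j+\nu$, we have $2^{j'}/k\ge8\cdot2^j/\eta\ge R$. Thus $\{a,b\}$ and all pairs of $H$ have $\rho_{j'}$-length zero, and these scales contribute nothing.

The scales below $j$ change the difference across any pair by at most $\omega^j/(\omega-1)$. Moreover $|H|\le\operatorname{diam}/\operatorname{sep}$, because $\|H\|<R$. Hence
$$\nabla f_{r,i}(a,b)-\sum_{e\in H}\nabla f_{r,i}(e)\ge\omega^j\Big(\frac12-\frac{|H|+1}{\omega-1}\Big)>0.\qquad∎$$

### B.3 Implementation by a Neural Quasi-Metric

The triangle constant concerns all of $\mathbb R^D$, so approximation on compact sets is not enough. We measure errors relative to the $\ell_1$ norm of the input.

A *ramp* is a continuous nondecreasing function on $[0,\infty)$ that vanishes at $0$ and has finitely many linear pieces. A *formula of depth $0$* is a nonnegative linear form in $u\in[0,\infty)^n$. A *formula of depth $r$* is a finite nonnegative combination of ramps applied to formulas of depth $r-1$. The identity is a ramp, so depth can always be increased.

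**Lemma 4 (An Implementation Lemma).** *Let $\Phi_0,\dots,\Phi_q$ be formulas of depth $3$, and let $\varepsilon,\kappa>0$. Write $w=(u,z)\in[0,\infty)^n\times[0,\infty)^4$. There are functions $\tilde\Phi_i$ with $|\tilde\Phi_i(w)-\Phi_i(u)|\le\kappa\|w\|_1$ for all $w$, such that*
$$\varepsilon\|w\|_1+\tilde\Phi_0(w)+\sum_{i=1}^qc_i\tilde\Phi_i(w)$$
*is a profile for all $c_1,\dots,c_q\ge0$.*

*Proof.* We regard the coordinates as registers.

**Step 1 - Operations on One Register.** A layer with activation $\sigma_{1,1}$ can multiply one register by a positive number and add a nonnegative combination of the others to it.

Next, apply $\sigma_{1,l}$, multiply one register by $e^a$ with $a>0$, and apply $\sigma_{1,1/l}$. All other registers are restored exactly. In logarithmic coordinates, the chosen register undergoes a piecewise linear map with slope $1/l$ on $[-a,0]$ and slope $1$ elsewhere.

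Call $\chi$ *admissible* if $\chi(0)=0$ and $t\mapsto\log\chi(e^t)$ is an increasing homeomorphism with finitely many linear pieces and slope $1$ near $\pm\infty$. Every admissible function is a composition of scalings and the maps just described, one for each bounded piece. It can therefore be applied to a single register.

Let $\pi$ be a ramp and $0<\delta\le1$. The function $g(t)=\log(\pi(e^t)+\delta e^t)$ is continuous and strictly increasing, and $g(t)-t$ has finite limits at $\pm\infty$. Linear interpolation on a long fine grid, extended with slope $1$, approximates $g$ uniformly within $\delta$. This gives an admissible $\chi$ with $|\chi(x)-\pi(x)|=O(\delta)x$ for all $x\ge0$.

**Step 2 - The Program.** Name the last four registers $z_0,\dots,z_3$. First set $z_3\leftarrow\varepsilon\|w\|_1$.

To evaluate a formula of depth $r\le2$ in $z_r$, begin by multiplying $z_r$ by $\delta$. If $r=0$, add the linear form. Otherwise treat the terms in turn: evaluate the inner formula in $z_{r-1}$, apply the admissible approximation of the ramp, and add the required multiple of $z_{r-1}$ to $z_r$.

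Accumulate the terms of $\Phi_0,c_1\Phi_1,\dots,c_q\Phi_q$ in $z_3$ in the same way, without multiplying $z_3$ by $\delta$. The last row outputs $z_3$ plus $\delta$ times the sum of the other registers.

No other register depends on $z_3$ after the first operation. The output is therefore affine in the $c_i$ and has the stated form, with the final $\delta$ term included in $\tilde\Phi_0$.

Compare this program with the ideal one, which resets registers to zero and applies the ramps exactly. Ramps are Lipschitz and vanish at $0$. By induction over the finitely many operations, each register other than $z_3$ has ideal value $O(\|w\|_1)$ and error $O(\delta)\|w\|_1$, with constants independent of $\delta$ and $w$. Taking $\delta$ small completes the proof. ∎

**Proof of Proposition 3.** Write $\alpha=1/\beta$.

**Step 1 - Incomparable Difference Vectors.** For distinct pairs $e,e'$, a uniformly random function $P\to\{0,1\}$ separates $e$ but not $e'$ with probability $\frac14$. Since $k^4(3/4)^{14\log k}<1$, we can append $\lceil14\log k\rceil$ coordinates so that $u(e)\not\le u(e')$ whenever $e\ne e'$. The map remains cover-free. Let $n$ now denote the enlarged dimension.

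**Step 2 - The Envelope.** For $L>0$, define
$$G(u)=\min\Big\{\operatorname{diam},\ \inf_H\big(\|H\|^\alpha+(L\|(u-U_H)_+\|_1)^\alpha\big)^\beta\Big\},$$
where $H$ may be empty. Only the finitely many $H$ with $\|H\|<\operatorname{diam}$ matter. Hence $G$ is continuous and monotone, and it equals $\operatorname{diam}$ outside a bounded set. Also,
$$\min\{G(u),\operatorname{sep}\}=\min\{L\|u\|_1,\operatorname{sep}\}.\tag{8}$$
Taking unions of multisets shows that $G^\alpha$ is subadditive. By convexity of $t\mapsto t^\beta$,
$$G(u+v)\le2^{\beta-1}(G(u)+G(v)).\tag{9}$$

Choose $L$ so large that, for each pair $e$ and each relevant $H$, either $u(e)\le U_H$ or $L\|(u(e)-U_H)_+\|_1\ge\operatorname{diam}$. Put $g_e=G(u(e))$. Cover-freeness and the choice $H=\{e\}$ give
$$\frac{d(e)}{(1+\eta)\Delta}\le g_e\le d(e).\tag{10}$$

**Step 3 - A Formula for the Envelope.** Let $v\ge0$ be a nonzero vector, and let $\delta>0$ be at most its least positive entry. Let $\operatorname{clip}$ denote truncation to $[0,1]$. Define the depth-$2$ formula
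$$A_{v,\delta}(u)=\Big(\sum_{i:v_i>0}\operatorname{clip}\Big(1+\frac{u_i-v_i}\delta\Big)-|\operatorname{supp}v|+1\Big)_+.$$
It takes values in $[0,1]$ and equals $1$ when $u\ge v$. It is positive only if $u_i>v_i-\delta$ for all $i$.

The function $\Psi=(G-\operatorname{sep})_+$ is monotone and uniformly continuous, and it vanishes near $0$. Choose $B$ such that $G(u)=\operatorname{diam}$ whenever $\|u\|_\infty\ge B$, and let $B/\delta$ be an integer. For $j\ge1$, let $V_j$ be the set of $v\in\delta\mathbb Z^n\cap[0,B]^n$ with $\Psi(v)\ge j\delta$. The depth-$3$ formula
$$\Psi_\delta=\delta\sum_{j\ge1}\min\Big\{1,\sum_{v\in V_j}A_{v,\delta}\Big\}$$
satisfies $\Psi((u-\delta\mathbf 1)_+)-\delta\le\Psi_\delta(u)\le\Psi(u+\delta\mathbf 1)$.

Thus $\Psi_\delta\to\Psi$ uniformly as $\delta\to0$, and for small $\delta$ both vanish on a fixed neighbourhood of $0$. Adding the formula (8), we obtain for every $\kappa>0$ a depth-$3$ formula $\Phi_0$ with $|\Phi_0(u)-G(u)|\le\kappa\|u\|_1$ for all $u$.

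**Step 4 - Exact Interpolation.** By Step 1 and continuity, there is $\delta_0>0$ such that the formulas $A_e=A_{u(e),\delta_0}$ satisfy
$$A_e(u(e'))=\mathbf 1_{e=e'},\qquad A_e(u)>0\implies G(u)\ge g_e/2.\tag{11}$$
Define the targets $y_e=(1+\eta)\max\{g_e,d(e)/\Delta\}$. By (10), $\eta g_e\le y_e-g_e\le3\eta g_e$.

Apply Step 3 and Lemma 4 with $\kappa=\varepsilon^2$. For all $c_e\ge0$ we obtain a profile
$$F(w)=\varepsilon\|w\|_1+\tilde\Phi_0(w)+\sum_ec_e\tilde A_e(w).$$
The conditions $F(u(e),0)=y_e$ form a square linear system in the $c_e$. As $\varepsilon\to0$, its matrix tends to the identity and its right-hand side tends to $(y_e-g_e)_e$. For small $\varepsilon$ it therefore has a solution with $0<c_e<4\eta g_e$. Fix these coefficients.

**Step 5 - The Triangle Constant.** By (11), $0\le\sum_ec_eA_e\le4k^2\eta\,G$. Put $G_\varepsilon(w)=G(u)+\varepsilon\|w\|_1$. All approximation errors are $O(\varepsilon^2)\|w\|_1$. So, on the whole orthant,
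$$(1-O(\varepsilon))\,G_\varepsilon\le F\le(1+4k^2\eta+O(\varepsilon))\,G_\varepsilon.$$
The function $G_\varepsilon$ also satisfies (9). For small $\varepsilon$, it follows that
$$F(w+w')\le2^{\beta-1}(1+5k^2\eta)\big(F(w)+F(w')\big).$$

Take $s_0=l_0=1$ and multiply the last row by $\Delta/(1+\eta)$. By monotonicity, the resulting neural quasi-metric has the stated triangle constant. Under $x\mapsto(f(x),0)$, the pair $e$ receives length $\max\{\Delta g_e,d(e)\}$, which lies in $[d(e),\Delta d(e)]$. ∎

### B.4 Embedding Results

**Proof of Theorem 1.** Put $\beta=\log_2(2C)$ and $\xi=(\log k)/\Delta$.

**Step 1 (Case I) - Spatial Embedding for $C>1$.** Let $\delta=\min\{\beta-1,1\}/(2k)$. Apply Propositions 2 and 3 with $\beta'=\beta-\delta>1$. The corresponding $\eta$ is at most $2\delta/k^4$. Since $k\ge4$,
$$1+5k^2\eta\le1+10\delta/k^2\le1+\delta\log2\le2^\delta.$$
The triangle constant is therefore at most $2^{\beta'-1+\delta}=C$. Also $\xi^{1/\beta'}\le\xi^{1/\beta}(\log k)^{\delta}\le2\xi^{1/\beta}$, which gives the dimension bound.

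**Step 1 (Case II) - Spatial Embedding for $C=1$ and $\Delta>1$.** Apply Fact 2 with $q=\min\{\lceil(\Delta-1)/2\rceil,\lceil\log k\rceil\}$. The distortion is strictly below $\Delta$, and the dimension is $O(\log^2k)e^{3\xi}$.

Consider the profile that applies $\sigma_{p,p}$, adds all other registers to the first, applies $\sigma_{1/p,1/p}$, and ends with the row $(1,\varepsilon,\dots,\varepsilon)$. It equals $\|u\|_p+\varepsilon\sum_{i\ge2}u_i$, which defines a norm for $p\ge1$. This norm tends to $\|\cdot\|_\infty$ as $p\to\infty$ and $\varepsilon\to0$. After rescaling, it gives distortion at most $\Delta$.

**Step 2 - Causal Embedding.** Take the $W$ linear orders of Fact 4. Use the ranks of each point in these orders, numbered from $1$, as its time coordinates. Their coordinatewise order is exactly $\preccurlyeq$, and a neural partial order implements it (Section 2.3).

**Step 3 - Interpolation.** A ReLU MLP can take any prescribed values on a finite set. Choose $\mathcal E$ to send each point to the coordinates from Steps 1 and 2. ∎

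**Proof of Corollary 1.** For $(C,\Delta)\ne(1,1)$ and large $k$, Theorems 1 and 2 give
$$c_2\xi^{1/\beta}-O(1)\le\log D(k,C,\Delta)\le c_1\xi^{1/\beta}+3\log\log k+O(1).$$
Part (i) is immediate.

For (ii), write $(\log k)^{1/\beta}=(\log k)\,e^{-(1-1/\beta)\log\log k}$ and note that $1-1/\beta=\Theta(\min\{C-1,1\})$.

For (iii), dimension at most $(\log k)^A$ forces $\xi^{1/\beta}=O_A(\log\log k)$. Conversely, $\xi^{1/\beta}\le(\log\log k)/(2c_1)$ suffices for large $k$. Solving for $\Delta$ gives the claim. ∎
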